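\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lh}{\hat L}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cut}{E(S,\bar S)}

\title{Optimal Residual Tolerances for Spectral Partitioning\\ with Blends of Eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a graph has $q$ small Laplacian eigenvalues, an iterative eigensolver quickly approaches a blend (a linear combination) of their eigenvectors.
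We determine, up to absolute constants, how good the sweep cut of such a vector must be and how small its residual needs to be.
Every blend has a sweep cut of conductance
$O\bigl(\lambda_q\lambda_{q+1}^{-1/2}\log(1+\min\{q,\lambda_{q+1}/\lambda_q\})\bigr)$.
Any target conductance above this level is guaranteed by an explicit residual tolerance that does not depend on the number of vertices, the degrees, or the spacing of the entries of the eigenvectors.
This replaces the conditional tolerance of Fairbanks, Sanders and Bader by one that is unconditional and optimal in the worst case.
For the Fiedler vector we replace the factor $q$ in the improved Cheeger inequality of Kwok et al.\ by $\sqrt{\lambda_q/\lambda_2}$ times a logarithm, whenever that is smaller.
A model problem, the pinched ring, shows that both the conductance bound, including its logarithm, and the tolerance are sharp.
\end{abstract}

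\section{Introduction}

Spectral partitioning computes an approximate eigenvector, sorts the vertices by it, and returns the best threshold cut.
On a graph with many clusters the small eigenvalues lie close together, and separating one eigenvector from the rest is expensive.
Fairbanks, Sanders and Bader~\cite{FSB} proposed accepting any \emph{blend} of the first $q$ eigenvectors, and asked what residual suffices for a low-conductance cut.
Their answer for general graphs depends on a sensitivity parameter of the blend space, which is positive only if every blend is already known to have a good cut.
This paper answers the question from the eigenvalues alone.

Let $G$ be a connected graph on a set $V$ of $n$ vertices, with no loops and with edge weights $a_{ij}=a_{ji}\ge0$.
Let $A=(a_{ij})$ and let $D$ be the diagonal matrix of the degrees $d_i=\sum_j a_{ij}$.
For $S\subset V$ put $\Vol(S)=\sum_{i\in S}d_i$ and $\cut=\sum_{i\in S,\,j\notin S}a_{ij}$.
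The conductance of a cut is
\[
\phi(S)=\frac{\cut}{\min\{\Vol(S),\Vol(\bar S)\}},
\]
and $\phi_G=\min_S\phi(S)$.
For nonconstant $f\colon V\to\R$, let $\phi(f)$ be the least conductance of a nontrivial sweep cut $\{i: f(i)>c\}$.

The normalized Laplacian $\Lh=I-D^{-1/2}AD^{-1/2}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$ and orthonormal eigenvectors $\bv_1,\dots,\bv_n$.
Fix $2\le q<n$. A blend is a vector in the span of $\bv_2,\dots,\bv_q$.
For a unit vector $\bx\perp D^{1/2}\ones$, the Rayleigh quotient, the residual and the blend gap are
\[
\mu=\bx^t\Lh\bx,\qquad \epsilon=\|\Lh\bx-\mu\bx\|,\qquad \delta=\lambda_{q+1}-\mu .
\]
We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$.
Logarithms are natural.

To our knowledge, the best previous bounds on a sweep cut in terms of eigenvalues are Cheeger's inequality and its improvement by Kwok, Lau, Lee, Oveis Gharan and Trevisan.

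\begin{thm}[\cite{Mihail,KLLOT}]\label{thm:known}
Every unit vector $\bx\perp D^{1/2}\ones$ satisfies
\[
\phi(D^{-1/2}\bx)\lesssim\min\Bigl\{\sqrt\mu,\ \frac{q\mu}{\sqrt{\lambda_{q+1}}}\Bigr\}.
\]
\end{thm}

The second bound is stated in \cite{KLLOT} for $\bv_2$, and its proof covers every $\bx$.
We rederive both bounds along the way.
When $q\ge\sqrt{\lambda_{q+1}/\mu}$, Theorem~\ref{thm:known} gives only $\sqrt\mu$, however wide the gap above $\lambda_q$ is.

\subsection{A Model Problem}

The model problem of \cite{FSB} is the ring of cliques, whose blends are constant on the internal vertices of each clique.
It is not the hardest case for a sweep cut.
We study the \emph{pinched ring}, in which $q$ hubs are joined by paths whose weights decay geometrically toward the middle.
A good cut severs these paths at their narrowest points.
A single threshold cannot do this on all of them at once, and the resulting loss is a harmonic sum.
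The three parameters of the paths and their arrangement set $\lambda_2$, $\lambda_q$ and $\lambda_{q+1}$ separately, so one family tests our bounds across their range.

\subsection{Contributions}

Define the increasing function
\begin{equation}\label{eq:Phi}
\Phi_q(m)=\sqrt{\frac{m\lambda_q}{\lambda_{q+1}}}\;
\log\Bigl(1+\min\Bigl\{q\sqrt{\frac{m}{\lambda_q}},\ \frac{\lambda_{q+1}}{\lambda_q}\Bigr\}\Bigr).
\end{equation}
Our main result, Theorem~\ref{thm:main}, shows that on every graph, whenever $\delta>0$,
\begin{equation}\label{eq:intro}
\phi(D^{-1/2}\bx)\ \lesssim\ \Phi_q\bigl(\min\{\mu,\lambda_q\}\bigr)
+\sqrt{\lambda_{q+1}}\,\min\Bigl\{\frac\epsilon\delta,\ q\,\frac{\epsilon^2}{\delta^2}\Bigr\}.
\end{equation}
Corollary~\ref{cor:tol} converts this into a residual tolerance.
For example, suppose $\lambda_{q+1}\asymp1$ and $\mu\le\lambda_{q+1}/2$.
Then a residual of order $\lambda_q$ gives conductance $O(\lambda_q\log(2+1/\lambda_q))$, for every $q$ and $n$.

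The bound is new even for exact eigenvectors.
The Fiedler vector satisfies $\phi(D^{-1/2}\bv_2)\lesssim\Phi_q(\lambda_2)$ for every $q$.
Since $\log(1+a)\le\min\{a,\sqrt a\}$, this is never worse than Theorem~\ref{thm:known}, up to a constant.
If $\lambda_q\asymp\lambda_2$ and $\lambda_{q+1}\asymp1$, then, because $\phi_G\ge\lambda_2/2$, it improves the approximation ratio of the sweep cut from $O(q)$ to $O(\log q)$.

Theorems~\ref{thm:fiedler} and~\ref{thm:perturb} show that, for $q\ge8$, each term of \eqref{eq:intro} is attained up to a constant factor on the pinched ring.

\subsection{Related Work}

Blends, the blend gap and the problem studied here are due to Fairbanks, Sanders and Bader.
Their general result \cite[Theorem~4]{FSB} guarantees conductance $\psi$ when
\[
\epsilon<\tfrac1{\sqrt2}\sqrt{d_{\min}/d_{\max}}\;\delta\,g .
\]
Here $g$ is the minimum, over normalized blends, of the largest distance from the entries of the blend to a threshold that achieves conductance $\psi$.
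They bound $g$ only for the ring of cliques, where the resulting tolerance is of order $1/(q\sqrt n)$.
Since $g$ depends on the instance, their tolerance can exceed ours on particular graphs; see Remark~\ref{rem:roc}.
Fairbanks, Zakrzewska and Bader~\cite{FZB} later proposed a parameter-free stopping rule and tested it on social networks.

The closest bound on conductance is that of Kwok et al.~\cite{KLLOT}.
The cycle shows that their factor $q$ is necessary if nothing is known about $\lambda_q$.
Kwok, Lau and Lee~\cite{KLL} give related bounds in terms of vertex expansion and $k$-way expansion, which are not determined by the spectrum.
Higher-order Cheeger inequalities \cite{LOT,LRTV,Li} and analyses of spectral clustering under a gap \cite{PSZ,MS} produce many sets from many eigenvectors, and do not control the sweep cut of one given vector.
Without spectral assumptions, sweep cuts can be polynomially far from optimal \cite{GM}, even if every eigenvector is tried \cite{GO}.

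Our proof borrows several tools.
Lemmas~\ref{lem:steps} and~\ref{lem:round} adapt the step approximation and the weighted choice of threshold from \cite{KLLOT}.
Running the random walk for about $1/\lambda_{q+1}$ steps follows Kwok and Lau~\cite{KL}.
Lemma~\ref{lem:sat} uses a variant of the von Neumann--Schoenberg representation of $|a-b|^p$ \cite{vNS}.
Martingales along a stationary chain are a standard way to compare time scales in metric geometry \cite{NPSS,LP,MN}, and we use the sharp martingale inequality of Ricard and Xu~\cite{RX}.
The new step is Theorem~\ref{thm:grad}, which plays martingale growth against the spectral gap.

\section{Sweep Cuts of Blends}\label{sec:blends}

Cheeger's inequality loses a square root when it applies Cauchy--Schwarz to the gradient of a vector.
We show that the gradient of a blend is concentrated on a small set, so that this step is wasteful.
Along a random walk a blend is almost a martingale, so its displacement must keep growing.
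The gap above $\lambda_q$ says that displacement almost stops growing after time $1/\lambda_{q+1}$.
In $L^p$ with $p<2$, both can hold only if the displacement is small.

\subsection{The Random Walk}

Throughout Section~\ref{sec:blends} we scale the weights so that $\Vol(V)=1$, and write
\[
\alpha=\lambda_q,\qquad \gamma=\lambda_{q+1},\qquad \beta=\alpha/\gamma\le1,\qquad t=\lceil2/\gamma\rceil\le4/\gamma .
\]
We work with functions on $V$, with the norm $\|f\|^2=\sum_id_i|f(i)|^2$.
The operator $L=I-D^{-1}A$ is self-adjoint for this norm, with eigenfunctions $D^{-1/2}\bv_j$.
Its quadratic form is $\cE(f)=\sum_{\{i,j\}}a_{ij}|f(i)-f(j)|^2$.
Let $U$ be the span of the first $q$ eigenfunctions, which includes the constants.
Let $\Pi$ be the orthogonal projection onto $U$.

Let $X_0,X_1,\dots$ be the stationary reversible walk with transition matrix $P=I-L/2$.
We write $f_s=f(X_s)$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.
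For real or complex $h$ we have $\Ex|h_s-h_0|^2=2\langle h,(I-P^s)h\rangle$.
The number $2(1-(1-\lambda/2)^s)$ is at most $\min\{2,s\lambda\}$, and it is at least $1$ when $\lambda\ge\gamma$ and $s=t$.
Expanding in eigenfunctions gives
\begin{gather}
\Ex|h_1-h_0|^2=\cE(h),\qquad \Ex|h_s-h_0|^2\le s\,\cE(h),\label{eq:short}\\
\|h-\Pi h\|^2\le\Ex|h_t-h_0|^2,\label{eq:gap}\\
\Ex|h_T-h_0|^2\le2\|h-\Pi h\|^2+T\min\{\cE(h),\alpha\|h\|^2\}.\label{eq:long}
\end{gather}

For $1<p\le2$ put $\kappa=2/p-1$ and
\[
K_p(a,b)=|a-b|^p(|a|+|b|)^{2-p}.
\]
Then $|a-b|^2\le K_p(a,b)\le(|a|+|b|)^2$.
H\"older's inequality gives, for any random variables $Y$ and $Z$,
\begin{equation}\label{eq:holder}
\bigl\|\,|Y|^\kappa Z\,\bigr\|_p\le\|Y\|_2^\kappa\,\|Z\|_2 .
\end{equation}

\subsection{The Gradient of a Blend}

The first lemma says that displacement saturates at time $t$.

\begin{lemma}\label{lem:sat}
If $1<p\le3/2$, $f$ is real with $\|f\|=1$, and $T\ge1$ is an integer, then
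\[
\Ex K_p(f_0,f_T)\lesssim\Ex K_p(f_0,f_t)+T\,\cE(f)^{p/2}\alpha^{1-p/2}.
\]
\end{lemma}

\begin{proof}
For $\omega\ge1$ let $F_\omega(a)=a\,e^{i\omega\log|a|}$, with $F_\omega(0)=0$.
This map preserves absolute values and is $\sqrt2\,\omega$-Lipschitz.
We claim that
\begin{equation}\label{eq:spiral}
\int_1^\infty|F_\omega(a)-F_\omega(b)|^2\,\frac{d\omega}{\omega^{1+p}}\asymp K_p(a,b).
\end{equation}
The upper bound follows from $|F_\omega(a)-F_\omega(b)|\le\min\{\sqrt2\,\omega|a-b|,\,|a|+|b|\}$ and the identity
\begin{equation}\label{eq:integral}
\int_0^\infty\min\{\omega^2x^2,y^2\}\,\frac{d\omega}{\omega^{1+p}}
=\Bigl(\frac1{2-p}+\frac1p\Bigr)x^py^{2-p}\qquad(x,y\ge0).
\end{equation}

For the lower bound assume $|b|\le|a|$ and $a\ne b$, and note that $K_p(a,b)\le4a^2$.
If $|b|\le|a|/2$, then $|F_\omega(a)-F_\omega(b)|\ge|a|/2$ for all $\omega$, which suffices.
Otherwise let $\theta=\log|a/b|\in[0,\log2)$, so that
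\[
|F_\omega(a)-F_\omega(b)|^2=a^2+b^2-2ab\cos\omega\theta .
\]
If $ab<0$, this is at least $a^2$ for $\omega\in[1,2]$, since then $\omega\theta<\pi/2$.
If $ab>0$, it is at least $a^2(1-\cos1)$ for $\omega\in[1/\theta,2/\theta]$.
In that case the integral is $\gtrsim a^2\theta^p\ge|a|^{2-p}|a-b|^p$, because $\theta\ge1-b/a$.
This proves \eqref{eq:spiral}.

The function $h=F_\omega\circ f$ has $\|h\|=1$ and $\cE(h)\le2\omega^2\cE(f)$.
By \eqref{eq:gap} and \eqref{eq:long},
\[
\Ex|h_T-h_0|^2\le2\,\Ex|h_t-h_0|^2+T\min\{2\omega^2\cE(f),\alpha\}.
\]
Integrate against $\omega^{-1-p}\,d\omega$ and apply \eqref{eq:spiral} and \eqref{eq:integral}.
\end{proof}

For the opposite direction we use the following inequality \cite[Corollary~3]{RX}.
If $N_0=0,N_1,\dots,N_m$ is a martingale and $1<p\le2$, then
\begin{equation}\label{eq:RX}
\|N_m\|_p^2\ge(p-1)\sum_{k=1}^m\|N_k-N_{k-1}\|_p^2 .
\end{equation}
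Define $\Gamma(s)=\bigl\|\,|f_0|^\kappa(f_s-f_0)\,\bigr\|_p$.
Since $|a|^{2-p}\le(|a|+|b|)^{2-p}\le|a|^{2-p}+|b|^{2-p}$, reversibility gives
\begin{equation}\label{eq:GammaK}
\Gamma(s)^p\le\Ex K_p(f_0,f_s)\le2\,\Gamma(s)^p .
\end{equation}

\begin{lemma}\label{lem:growth}
Let $1<p\le3/2$ and let $f\in U$ have $\|f\|=1$.
Let $T$ be a positive integer with $T\alpha\le1$, and put $B=(T\cE(f))^{1/2}(T\alpha)^{\kappa/2}$.
Then every divisor $s$ of $T$ satisfies
\[
\sqrt{(p-1)T/s}\;\Gamma(s)\le\Gamma(T)+3B .
\]
\end{lemma}

\begin{proof}
The sequence $N_k=|f_0|^\kappa\bigl(f_k-f_0+\frac12\sum_{j<k}(Lf)_j\bigr)$ is a martingale with $N_0=0$.
For $0\le k<k+s\le T$,
\[
N_{k+s}-N_k=|f_k|^\kappa(f_{k+s}-f_k)+\bigl(|f_0|^\kappa-|f_k|^\kappa\bigr)(f_{k+s}-f_k)
+\tfrac12|f_0|^\kappa\sum_{j=k}^{k+s-1}(Lf)_j .
\]
By stationarity, the first term has $L^p$ norm $\Gamma(s)$.
Because $f\in U$, we have $\cE(f)\le\alpha$ and $\|Lf\|^2\le\alpha\cE(f)$.
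By \eqref{eq:holder} and \eqref{eq:short}, the second term has norm at most
\[
\|f_k-f_0\|_2^\kappa\,\|f_{k+s}-f_k\|_2\le(T\alpha)^{\kappa/2}(s\cE(f))^{1/2}=B\sqrt{s/T}.
\]
The third has norm at most $\frac12(s\alpha)^{1/2}(s\cE(f))^{1/2}\le\frac12B\sqrt{s/T}$, since $s\alpha\le T\alpha\le1$ and $\kappa\le1$.
Hence
\[
\bigl|\,\|N_{k+s}-N_k\|_p-\Gamma(s)\,\bigr|\le\tfrac32B\sqrt{s/T}.
\]
In particular $\|N_T\|_p\le\Gamma(T)+\frac32B$.
Applying \eqref{eq:RX} to $N_0,N_s,N_{2s},\dots,N_T$ gives
\[
\Gamma(T)+\tfrac32B\ \ge\ \sqrt{(p-1)T/s}\,\Bigl(\Gamma(s)-\tfrac32B\sqrt{s/T}\Bigr),
\]
and the lemma follows.
\end{proof}

For an arbitrary function, H\"older's inequality bounds $\Ex K_p(f_0,f_s)$ by a constant times $(s\cE(f))^{p/2}\|f\|^{2-p}$.
For a blend we gain a power of $\beta$.

\begin{thm}\label{thm:grad}
If $f\in U$, $1<p\le3/2$ and $s\in\{1,t\}$, then
\[
\Ex K_p(f_0,f_s)\lesssim\frac1{p-1}\,\bigl(s\,\cE(f)\bigr)^{p/2}\bigl(\beta\|f\|^2\bigr)^{1-p/2}.
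\]
\end{thm}

\begin{proof}
By homogeneity assume $\|f\|=1$.
For any $T$, the quantity $B$ of Lemma~\ref{lem:growth} satisfies $B^p=T\cE(f)^{p/2}\alpha^{1-p/2}$.
So Lemma~\ref{lem:sat} and \eqref{eq:GammaK} give an absolute constant $C_1\ge1$ with
\begin{equation}\label{eq:satGamma}
\Gamma(T)\le C_1(\Gamma(t)+B).
\end{equation}
Choose $T=t\lceil4C_1^2/(p-1)\rceil$, so that $T\alpha\lesssim\beta/(p-1)$.
We show that
\begin{equation}\label{eq:Gammabound}
\Gamma(s)\lesssim\sqrt{\frac{s\,\cE(f)}{p-1}}\;(T\alpha)^{\kappa/2}\qquad(s=1,t).
\end{equation}

If $T\alpha>1$, this follows from $\Gamma(s)\le\sqrt{s\cE(f)}$, which holds by \eqref{eq:holder} and \eqref{eq:short}.
If $T\alpha\le1$, then Lemma~\ref{lem:growth} with $s=t$ and \eqref{eq:satGamma} give
\[
2C_1\Gamma(t)\le\Gamma(T)+3B\le C_1\Gamma(t)+(C_1+3)B .
\]
Thus $\Gamma(t)\le4B$ and $\Gamma(T)\le5C_1B$.
A second application of Lemma~\ref{lem:growth}, with $s=1$ or $s=t$, gives \eqref{eq:Gammabound}.

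Finally, raise \eqref{eq:Gammabound} to the power $p$, and use $\kappa p/2=1-p/2$ and \eqref{eq:GammaK}.
\end{proof}

\subsection{Choosing the Threshold}

A good threshold should avoid the values near which the function concentrates.
For a set $\Sigma\subset\R$ with $0\in\Sigma$ and $|\Sigma|\le4q$, define the $q$-Lipschitz weight
\begin{equation}\label{eq:rho}
\rho(c)=\min\{|c|,\ q\dist(c,\Sigma)\}.
\end{equation}

\begin{lemma}\label{lem:steps}
For every nonconstant real $f$ and $1<p\le2$, there is such a set $\Sigma$ with
\[
\|\rho\circ f\|^2\le20\,q^p\,\Ex K_p(f_0,f_t).
\]
\end{lemma}

\begin{proof}
For a closed interval $I$ let
\[
\tau_I(a)=\min\{|a|,\dist(a,\R\setminus I)\},\qquad \Psi_I(a)=|a|^{1-p/2}\tau_I(a)^{p/2}.
\]
The function $\tau_I$ is $1$-Lipschitz and $\tau_I(b)\le|b|$. So for $|b|\le|a|$,
\[
|\Psi_I(a)-\Psi_I(b)|\le|a|^{1-p/2}|a-b|^{p/2}+|b|^{p/2}\bigl(|a|^{1-p/2}-|b|^{1-p/2}\bigr)\le2K_p(a,b)^{1/2}.
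\]
The last step uses $|b|^{p/2}|a|^{1-p/2}-|b|\le|a|-|b|\le|a-b|$.
Given intervals with disjoint interiors, at most one $\Psi_I$ is nonzero at each point. Hence
\begin{equation}\label{eq:tents}
\sum_I|\Psi_I(a)-\Psi_I(b)|^2\le8K_p(a,b).
\end{equation}

Let $W=\Ex K_p(f_0,f_t)>0$ and $m=8W/q$.
Call $\|\Psi_I\circ f\|^2$ the mass of $I$; it is continuous in the endpoints of $I$.
Start from $c_0=\min f$.
As long as $[c_{k-1},\max f]$ has mass greater than $m$, choose $c_k$ so that $[c_{k-1},c_k]$ has mass exactly $m$.

After $N$ such steps we have $N$ orthogonal functions $h^{(k)}=\Psi_{[c_{k-1},c_k]}\circ f$ of squared norm $m$.
Bessel's inequality, applied to an orthonormal basis of $U$, gives $\sum_k\|\Pi h^{(k)}\|^2\le qm$.
By \eqref{eq:gap} and \eqref{eq:tents},
\[
(N-q)m\le\sum_k\|h^{(k)}-\Pi h^{(k)}\|^2\le8W=qm .
\]
So the process stops with $N\le2q$.

Put $c_{N+1}=\max f$ and $\Sigma=\{0,c_0,\dots,c_{N+1}\}$, so that $|\Sigma|\le2q+3\le4q$.
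On $I=[c_{k-1},c_k]$ we have $\rho(a)^2\le|a|^{2-p}(q\dist(a,\Sigma))^p\le q^p\Psi_I(a)^2$.
The total mass of these intervals is at most $(2q+1)m\le20W$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $f$ be nonconstant, with $\Vol\{f>0\}\le\frac12$ and $\Vol\{f<0\}\le\frac12$.
Let $\rho$ be any weight of the form \eqref{eq:rho}, and let the random variable $\rho^*$ be the maximum of $\rho$ between $f_0$ and $f_1$.
Then
\[
\phi(f)\,\|f\|^2\le128\,\Ex\bigl[\,|f_1-f_0|\,\rho^*\bigr].
\]
\end{lemma}

\begin{proof}
Let $\Theta(a)=\int_0^a\rho$ and $S_c=\{f>c\}$.
The probability that exactly one of $X_0,X_1$ lies in $S_c$ is $E(S_c,\bar S_c)$. Therefore
\begin{align*}
\Ex\bigl[\,|f_1-f_0|\,\rho^*\bigr]&\ge\Ex|\Theta(f_1)-\Theta(f_0)|=\int\rho(c)\,E(S_c,\bar S_c)\,dc\\
&\ge\phi(f)\int\rho(c)\min\{\Vol(S_c),\Vol(\bar S_c)\}\,dc=\phi(f)\,\Ex|\Theta(f_0)| .
\end{align*}
The points within $|a|/(32q)$ of $\Sigma$ have measure at most $|a|/4$.
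Hence $\rho\ge|a|/32$ on at least half of the interval between $a/2$ and $a$.
It follows that $|\Theta(a)|\ge a^2/128$.
\end{proof}

\subsection{A Residual Tolerance for Every Graph}

We measure the error in $\bx$ by its energy above the gap,
\[
\nu=\sum_{j>q}\lambda_j(\bv_j^t\bx)^2\le\mu .
\]

\begin{thm}[Main theorem]\label{thm:main}
For every connected weighted graph, every $2\le q<n$ and every unit vector $\bx\perp D^{1/2}\ones$,
\[
\phi(D^{-1/2}\bx)\ \lesssim\ \Phi_q\bigl(\min\{\mu,\lambda_q\}\bigr)+\min\Bigl\{\sqrt\nu,\ \frac{q\nu}{\sqrt{\lambda_{q+1}}}\Bigr\}.
\]
If $\delta>0$, then $\nu\le\lambda_{q+1}\epsilon^2/\delta^2$, and so \eqref{eq:intro} holds.
\end{thm}

\begin{proof}
The function $\lambda/(\lambda-\mu)^2$ decreases for $\lambda>\mu$, and $\epsilon^2\ge\sum_{j>q}(\lambda_j-\mu)^2(\bv_j^t\bx)^2$.
This gives the last assertion.

Let $f$ be $D^{-1/2}\bx$ minus one of its medians with respect to volume.
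The square of that median is at most $2$, so $1\le\|f\|^2\le3$.
Put $g=\Pi f$, $z=f-g$ and $\mu_0=\cE(g)$. Then
\[
\cE(z)=\nu,\qquad \mu=\mu_0+\nu,\qquad \mu_0\le\min\{\mu,\alpha\},\qquad \|z\|^2\le\nu/\gamma .
\]
It suffices to prove the bound with $\Phi_q(\mu_0)$ as the first term.
For any choice of $\Sigma$, put $R=\|\rho^*\|_2$.
Since $\rho^*\le|f_0|+|f_1|$, we always have $R\lesssim1$.

\medskip\noindent\emph{Step 1: two easy cases.}
Take $\Sigma$ from Lemma~\ref{lem:steps} for $f$, with $p=2$.
Then $\rho^*\le\rho(f_0)+q|f_1-f_0|$, so $R\lesssim q\sqrt{\mu/\gamma}$ by \eqref{eq:short}.
Lemma~\ref{lem:round} and Cauchy--Schwarz give
\[
\phi(f)\lesssim\sqrt\mu\,R\lesssim\min\{\sqrt\mu,\ q\mu/\sqrt\gamma\},
\]
which is Theorem~\ref{thm:known}.
If $\nu>\mu_0$, then $\mu<2\nu$ and we are done.
Put $u=q\sqrt{\mu_0/\alpha}$.
If $\nu\le\mu_0$ and $u<1$, then $q\mu/\sqrt\gamma\le2u\sqrt{\mu_0\beta}\lesssim\Phi_q(\mu_0)$, and again we are done.

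\medskip\noindent\emph{Step 2: the weight.}
From now on $\nu\le\mu_0$ and $u\ge1$. Set
\[
\bar u=\min\{u,1/\beta\},\qquad \Lambda=2+\log\bar u,\qquad p=1+1/\Lambda,\qquad M=\Lambda\sqrt{\mu_0\beta}.
\]
Then $1<p\le3/2$, $\bar u^{\,p-1}\le e$ and $M\asymp\Phi_q(\mu_0)$.
Now take $\Sigma$ from Lemma~\ref{lem:steps} for the function $g$ and this $p$.
The variable $\rho^*$ is still defined from $f$.

Every point between $f_0$ and $f_1$ is within $|z_0|+|z_1|$ of a point between $g_0$ and $g_1$. Hence
\[
\rho^*\le\rho(g_0)+\min\{q|g_1-g_0|,\ |g_0|+|g_1|\}+q(|z_0|+|z_1|).
\]
The square of the middle term is at most $q^pK_p(g_0,g_1)$.
We have $q^2\mu_0/\gamma=u^2\beta$, so Theorem~\ref{thm:grad} gives, for $s\in\{1,t\}$,
\[
q^p\,\Ex K_p(g_0,g_s)\lesssim\Lambda\,(u^2\beta)^{p/2}\beta^{1-p/2}=\Lambda u^p\beta .
\]
With Lemma~\ref{lem:steps}, this shows $R^2\lesssim\Lambda u^p\beta+q^2\nu/\gamma$.

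If $u\le1/\beta$, then $u^p\le eu$.
If $u>1/\beta$, then $\Lambda u\beta>1\gtrsim R^2$.
In both cases
\begin{equation}\label{eq:R1}
R^2\lesssim\min\{1,\ \Lambda u\beta+q^2\nu/\gamma\}.
\end{equation}
Since $\Lambda\le2u$ and $q^2\nu/\gamma\le u^2\beta$, we also get
\begin{equation}\label{eq:R2}
R^2\lesssim\min\{1,u^2\beta\}\le\beta\bar u^2 .
\end{equation}
By Lemma~\ref{lem:round},
\[
\phi(f)\lesssim\Ex\bigl[\,|g_1-g_0|\,\rho^*\bigr]+\Ex\bigl[\,|z_1-z_0|\,\rho^*\bigr].
\]

\medskip\noindent\emph{Step 3: the blend.}
The exponent conjugate to $p$ is $2/(1-\kappa)$, so
\[
\Ex\bigl[\,|g_1-g_0|\,\rho^*\bigr]\le\bigl\|\,|g_1-g_0|\,(\rho^*)^\kappa\bigr\|_p\,R^{1-\kappa}.
\]
We have $(\rho^*)^\kappa\le(|g_0|+|g_1|)^\kappa+(|z_0|+|z_1|)^\kappa$ and $\|z\|^2\le\mu_0/\gamma\le\beta$.
By Theorem~\ref{thm:grad} and \eqref{eq:holder}, the first factor is at most
\[
\bigl(\Ex K_p(g_0,g_1)\bigr)^{1/p}+\sqrt{\mu_0}\,(2\|z\|)^\kappa\lesssim\Lambda\sqrt{\mu_0}\,\beta^{\kappa/2}.
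\]
By \eqref{eq:R2} and $1-\kappa\le2(p-1)$, the second factor is
$\lesssim\beta^{(1-\kappa)/2}\,\bar u^{1-\kappa}\le e^2\beta^{(1-\kappa)/2}$.
The product is $\lesssim M$.

\medskip\noindent\emph{Step 4: the error.}
Observe that $\nu\Lambda u\beta=M\cdot q\nu/\sqrt\gamma$.
By Cauchy--Schwarz, \eqref{eq:R1} and the inequality of arithmetic and geometric means,
\[
\Ex\bigl[\,|z_1-z_0|\,\rho^*\bigr]\le\sqrt\nu\,R
\lesssim\min\Bigl\{\sqrt\nu,\ \sqrt{\nu\Lambda u\beta}+\frac{q\nu}{\sqrt\gamma}\Bigr\}
\lesssim M+\min\Bigl\{\sqrt\nu,\ \frac{q\nu}{\sqrt\gamma}\Bigr\}.
\]
Adding the bounds of Steps 3 and 4 completes the proof.
\end{proof}

In particular, every blend has a sweep cut of conductance $O(\psi_q)$, where
\[
\psi_q=\Phi_q(\lambda_q)=\frac{\lambda_q}{\sqrt{\lambda_{q+1}}}\log\Bigl(1+\min\Bigl\{q,\frac{\lambda_{q+1}}{\lambda_q}\Bigr\}\Bigr).
\]
Solving \eqref{eq:intro} for $\epsilon$ gives the tolerance.

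\begin{coro}\label{cor:tol}
There are absolute constants $c,C>0$ with the following property.
Let $\psi\ge C\psi_q$, and let $\bx\perp D^{1/2}\ones$ be a unit vector with $\delta>0$ and
\[
\epsilon\le c\,\delta\,\max\Biggl\{\frac{\psi}{\sqrt{\lambda_{q+1}}},\ \Bigl(\frac{\psi}{q\sqrt{\lambda_{q+1}}}\Bigr)^{1/2}\Biggr\}.
\]
Then $\phi(D^{-1/2}\bx)\le\psi$.
\end{coro}

\begin{rem}\label{rem:roc}
A ring of $q$ cliques of size $b\ge3$ has $\lambda_q\lesssim b^{-2}$ and $\lambda_{q+1}\asymp1$ \cite{FSB}.
For $\mu\le\lambda_{q+1}/2$, Corollary~\ref{cor:tol} gives conductance $O(b^{-2}\log(1+\min\{q,b\}))$ at a residual of order $\max\{b^{-2},b^{-1}q^{-1/2}\}$.
The tolerance in \cite[Corollary~2]{FSB} is of order $b^{-1/2}q^{-3/2}$, for conductance $O(b^{-2})$.
Ours costs a logarithm in conductance and is the smaller tolerance when $q\ll\sqrt b$.
It is the larger one when $q\gg\sqrt b$, and it does not tend to zero as the ring grows.
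\end{rem}

The theorem also bounds the number of power iterations on any graph, with no dependence on the gaps among $\lambda_2,\dots,\lambda_q$.

\begin{coro}
Suppose $\lambda_q<\lambda_{q+1}$.
Let $\bx\perp D^{1/2}\ones$ be a unit vector whose projection onto the blends has norm $a>0$.
If
\[
k\ge\frac1{\lambda_{q+1}-\lambda_q}\log\frac{2\lambda_{q+1}}{a^2\lambda_q^2},
\]
then $\phi\bigl(D^{-1/2}(I-\Lh/2)^k\bx\bigr)\lesssim\psi_q$.
\end{coro}

\begin{proof}
The normalized iterate has
\[
\nu\le\frac2{a^2}\Bigl(\frac{1-\gamma/2}{1-\alpha/2}\Bigr)^{2k}\le\frac{2e^{-k(\gamma-\alpha)}}{a^2}\le\frac{\alpha^2}{\gamma}.
\]
So $\sqrt\nu\lesssim\psi_q$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{The Pinched Ring}\label{sec:ring}

This section shows that neither term of \eqref{eq:intro} can be improved.
We keep the notation $L$, $\cE$ and $\|f\|^2=\sum_id_if(i)^2$, but no longer normalize the total volume.

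\subsection{Definition}

Take integers $q\ge8$, $1\le r\le q/8$, $\ell\ge1$ and $J\ge C_0\ell$, where $C_0\ge2$ is a sufficiently large absolute constant.
Put $\sigma=e^{-J/\ell}$.

The pinched ring has $q$ \emph{hubs}, indexed by $\mathbb Z_q$.
For each $i$ and each $1\le k\le r$, hubs $i$ and $i+k$ are joined by a \emph{neck}, which is a path of $2J$ edges with its own interior vertices.
The \emph{depth} of a vertex in a neck is its distance to the nearer end.
An edge between depths $j$ and $j+1$ has weight $w_j=e^{-j/\ell}$.

Every edge has weight at least $\sigma$, and each neck contributes $\asymp\ell$ to the total volume.
Within one neck,
\begin{equation}\label{eq:tail}
\Vol\{\text{vertices of depth}>j\}\le4\sum_{i\ge j}w_i\le8\ell w_j .
\end{equation}
Suppose $S$ meets a neck but contains neither end.
Looking at a vertex of $S$ of least depth, we see from \eqref{eq:tail} that the volume of $S$ in this neck is at most $8\ell$ times the weight that $S$ cuts there.
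So a set $S$ containing exactly $k$ hubs satisfies
\begin{equation}\label{eq:iso}
\Vol(S)\le8\ell\,\cut+O(kr\ell).
\end{equation}
If $f$ vanishes on the hubs, apply \eqref{eq:iso} with $k=0$ to the level sets of $f^2$.
This gives $\|f\|^2\le8\ell\sum_{\{i,j\}}a_{ij}|f(i)^2-f(j)^2|\le8\ell\sqrt{2\cE(f)}\,\|f\|$, that is,
\begin{equation}\label{eq:dirichlet}
\|f\|^2\le128\,\ell^2\cE(f).
\end{equation}

For $y\in\R^q$, let $Hy$ be the function that equals $y$ on the hubs and satisfies $L(Hy)=0$ elsewhere.
On the neck between hubs $i$ and $i'$, its value at distance $j\le J$ from $i$ is $y_i+(y_{i'}-y_i)h_j$, where
\begin{equation}\label{eq:harm}
h_j=\frac{e^{j/\ell}-1}{2(e^{J/\ell}-1)}\ge\frac\sigma2\bigl(e^{j/\ell}-1\bigr).
\end{equation}

\subsection{Eigenpairs of the Pinched Ring}

\begin{thm}\label{thm:spectrum}
The pinched ring has
\[
\lambda_2\asymp\frac{\sigma r^2}{q^2\ell^2},\qquad \lambda_q\asymp\frac\sigma{\ell^2},\qquad \lambda_{q+1}\asymp\frac1{\ell^2}.
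\]
Every eigenfunction $f$ of $L$ for $\lambda_2$ can be scaled so that its hub values are $y_i=\cos(2\pi i/q+\varphi)$ for some $\varphi$.
Then, at every vertex of depth $j$,
\begin{equation}\label{eq:dev}
|f-Hy|\lesssim(r/q)^2\,\sigma j/\ell .
\end{equation}
\end{thm}

\begin{proof}
\emph{The hubs.}
The form $Q(y)=\sum_i\sum_{k=1}^r(y_i-y_{i+k})^2$ is circulant.
Its eigenvalues are $2r\,b(2\pi m/q)$ for $m\in\mathbb Z_q$, where
\[
b(\theta)=\frac1r\sum_{k=1}^r(1-\cos k\theta).
\]
The function $b$ is strictly increasing on $[0,\pi/r]$.
On $[\pi/r,\pi]$ it exceeds $1/2$, because there $1+2\sum_{k=1}^r\cos k\theta\le1/\sin(\theta/2)\le r$.
Also $b(2\pi/q)\le1-\cos(\pi/4)<1/2$.

Sort the numbers $b(2\pi m/q)$ as $0=b_1<b_2\le\dots\le b_q$.
The value $b_2\asymp(r/q)^2$ is attained exactly at $m=\pm1$.
The numbers have mean $1$, so $1\le b_q\le2$.

\emph{The eigenvalues.}
A neck has resistance $2\sum_{j<J}e^{j/\ell}\asymp\ell/\sigma$, so $\cE(Hy)\asymp(\sigma/\ell)Q(y)$.
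Also $\|Hy\|^2\asymp r\ell\sum_iy_i^2$.
For the lower bound here, use the first $\ell$ edges of each neck from the end where $|y_i|$ is larger; on them $h_j\le1/4$.
The Courant--Fischer theorem now gives $\lambda_k\lesssim\sigma b_k/\ell^2$ for $k\le q$.

Conversely, any $f$ with hub values $y$ has $\cE(f)=\cE(Hy)+\cE(f-Hy)$.
On a subspace of codimension $k-1$ we have $Q(y)\ge2rb_k\sum_iy_i^2$.
There, for $2\le k\le q$, inequality \eqref{eq:dirichlet} gives
\[
\|f\|^2\le2\|Hy\|^2+2\|f-Hy\|^2\lesssim\frac{\ell^2}{\sigma b_k}\,\cE(f).
\]
So $\lambda_k\asymp\sigma b_k/\ell^2$.

Inequality \eqref{eq:dirichlet} also gives $\lambda_{q+1}\gtrsim\ell^{-2}$.
For the reverse bound, place the function $\max\{0,\ell-|j-\ell|\}$ of the depth $j$ on each of the $2qr$ half-necks in turn.
These functions have disjoint, nonadjacent supports and Rayleigh quotients $\lesssim\ell^{-2}$.

\emph{The hub values.}
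For large $C_0$ we have $\lambda_2<1/(128\ell^2)$.
So the form $\cE(f)-\lambda_2\|f\|^2$ is positive definite on functions that vanish on the hubs.
Eliminate the interior vertices of each neck by a Schur complement.
By symmetry, what remains is $aQ(y)-a'\sum_iy_i^2$ for some constants $a$ and $a'$.
The interior block of a neck is positive definite and tridiagonal, with negative entries next to the diagonal.
Its inverse therefore has positive entries, which implies $a>0$.

By Sylvester's law of inertia, the reduced form has exactly one negative eigenvalue.
Its kernel consists of the hub values of the eigenfunctions for $\lambda_2$, and a nonzero eigenfunction has nonzero hub values.
Since $a>0$, this kernel is the eigenspace of $Q$ for $b_2$, which has frequencies $\pm1$.

\emph{The interior values.}
Let $\tau$ vanish on the hubs and satisfy $L\tau=1$ elsewhere.
It depends only on the depth.
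Sum the equation $d\cdot L\tau=d$ over the vertices of one neck of depth greater than $j$.
By \eqref{eq:tail} this gives $2w_j(\tau(j+1)-\tau(j))\le8\ell w_j$, so $\tau(j)\le4\ell j$.

Off the hubs, $L(f-Hy)=\lambda_2f$.
The maximum principle gives $|f-Hy|\le4\ell j\lambda_2\max|f|$ at depth $j$.
We have $4\ell J\lambda_2\lesssim\sigma\log(1/\sigma)$, so $4\ell J\lambda_2\le1/2$ for large $C_0$.
Then $\max|f|\le2$, and \eqref{eq:dev} follows.
\end{proof}

Thus $q\sqrt{\lambda_2/\lambda_q}\asymp r$ and $\lambda_{q+1}/\lambda_q\asymp1/\sigma$.
Up to absolute factors, the triple $(q\sqrt{\lambda_2/\lambda_q},\ \lambda_{q+1}/\lambda_q,\ \lambda_{q+1})$ takes every value in $[1,q]\times[1,\infty)\times(0,1]$.
When its first entry is below $1$, the bound $\Phi_q(\lambda_2)$ is of order $q\lambda_2/\sqrt{\lambda_{q+1}}$, as it is for $r=1$.

\subsection{Sweep Cuts of the Fiedler Vector}

\begin{thm}\label{thm:fiedler}
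On the pinched ring, every eigenfunction $f$ for $\lambda_2$ satisfies
\[
\phi(f)\gtrsim\frac{\sigma r}{q\ell}\log\bigl(1+\min\{r,1/\sigma\}\bigr)\asymp\Phi_q(\lambda_2),
\qquad\text{while}\qquad \phi_G\lesssim\frac{\sigma r}{q\ell}.
\]
\end{thm}

\begin{proof}
For the bound on $\phi_G$, take an arc of $\lfloor q/2\rfloor$ hubs.
Cut each of the $r(r+1)$ necks that leave it at a middle edge, whose weight is at most $e\sigma$.
Both sides have volume $\asymp qr\ell$.

Now scale $f$ as in Theorem~\ref{thm:spectrum}, and let $S=\{f>c\}$ be a sweep cut.
Moving $c$ slightly, and replacing $f$ by $-f$ if necessary, we may assume that $c>0$ and that $c$ is not a value of $f$.
Let $k$ be the number of hubs in $S$, and write $\Lambda=\log(1+\min\{r,1/\sigma\})$.
We have $\sigma\Lambda\le1$.
So by \eqref{eq:iso}, it suffices to treat $k\ge1$ and to show that
\begin{equation}\label{eq:goal}
\frac{\cut}{k}\gtrsim\frac{\sigma r^2\Lambda}{q}.
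\end{equation}
Some hub has a negative value, so some neck is cut and $\cut\ge\sigma$.
This proves \eqref{eq:goal} for $r<16$. Assume $r\ge16$.

\emph{Many necks are crossed near one end.}
Write $c=\cos\theta_0$ with $0<\theta_0<\pi/2$, and let $\Delta=2\pi/q$.
The hubs of $S$ are those whose angle $2\pi i/q+\varphi$ lies in $(-\theta_0,\theta_0)$ modulo $2\pi$.
Let $N=\lfloor r/8\rfloor$ and $1\le m\le\min\{k,N\}$.
The $m$th hub of $S$, counted from the end $\theta_0$, has angle $\theta\ge\theta_0-m\Delta$.
Its value $y=\cos\theta$ therefore satisfies $y-c\le m\Delta\theta_0$.

This hub has necks to the hubs at angles $\theta+i\Delta$ with $r/2\le i\le r$, and there are at least $r/2$ of these.
Their angles lie in $[\theta_0+3r\Delta/8,\ 3\pi/4]$.
Since $\sin a\gtrsim a$ on $[0,3\pi/4]$, their values $y'$ satisfy $c-y'\gtrsim r\Delta(\theta_0+r\Delta)$.
On each such neck, therefore,
\begin{equation}\label{eq:xi}
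y-y'\gtrsim(r/q)^2,\qquad \xi:=\frac{y-c}{y-y'}\lesssim\frac mr .
\end{equation}

\emph{Each such neck has a heavy cut edge.}
We claim that it contains a cut edge of weight $\gtrsim\sigma/(\xi+\sigma)$.
This is clear if $\xi>1/4$, so let $\xi\le1/4$.
Count distance $j$ from the hub in $S$.
By \eqref{eq:harm}, \eqref{eq:dev} and \eqref{eq:xi}, there is an absolute integer $C_2\ge1$ such that
\[
|f-Hy|<\tfrac12(y-y')h_j\qquad\text{for }C_2\ell\le j\le J .
\]
The constant $C_2$ does not depend on $C_0$, and we take $C_0\ge C_2$.

Let $j\ge C_2\ell$ be least with $h_j\ge2\xi$. It exists because $h_J=1/2$.
At distance $j$ we have $f<y-\frac12(y-y')h_j\le c$.
So an edge of weight at least $w_{j-1}$ is cut.
Either $j=C_2\ell$ and $w_{j-1}\gtrsim1$, or $h_{j-1}<2\xi$ and \eqref{eq:harm} gives $w_{j-1}>\sigma/(\sigma+4\xi)$.
This proves the claim.

\emph{Summation.}
The necks considered are distinct, so
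\[
\cut\gtrsim r\sum_{m=1}^{\min\{k,N\}}\frac{\sigma r}{m+\sigma r}.
\]
The terms decrease in $m$, and $k,N\le q$. Hence
\[
\frac{\cut}k\gtrsim\frac{\sigma r^2}q\sum_{m=1}^N\frac1{m+\sigma r}
\ge\frac{\sigma r^2}q\log\Bigl(1+\frac N{1+\sigma r}\Bigr).
\]
Finally $N/(1+\sigma r)\ge\frac1{32}\min\{r,1/\sigma\}$, which gives \eqref{eq:goal}.
\end{proof}

Taking $r=\lfloor q/8\rfloor$ gives an exact eigenvector with $\phi(f)\gtrsim\psi_q$.
So the hypothesis $\psi\ge C\psi_q$ of Corollary~\ref{cor:tol} is needed even at zero residual.

\subsection{A Worst-Case Perturbation}

We now take $r=1$ and let $J\to\infty$, so that $\psi_q\to0$.
Only the second term of \eqref{eq:intro} then remains.

\begin{thm}\label{thm:perturb}
There is an absolute constant $s_0\in(0,1)$ with the following property.
Fix $q\ge8$, $r=1$, $\ell\ge1$ and $0<s\le s_0$.
For all sufficiently large $J$, the pinched ring has a unit vector $\bx\perp D^{1/2}\ones$ with
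\[
\mu\le\lambda_{q+1}/2,\qquad \epsilon/\delta\lesssim s,\qquad
\phi(D^{-1/2}\bx)\gtrsim\sqrt{\lambda_{q+1}}\,\min\{s,qs^2\}.
\]
\end{thm}

\begin{proof}
Number the hubs $1,\dots,q$.
Let $g$ equal $i/q$ at every vertex whose nearest hub is $i$, with ties broken arbitrarily.
After its mean is subtracted, $g$ has squared norm $\asymp q\ell$.
Also $\|Lg\|^2\le2\cE(g)\lesssim q\sigma$, which tends to $0$ as $J\to\infty$.

Put $a=\max\{s,1/q\}$, and let $j_0\ge1$ be least with $w_{j_0}\le(s/a)^2$.
Then $w_{j_0}\asymp(s/a)^2$.
Fix a $C^2$ function $\zeta$ supported in $[0,3]$, with $\zeta(1)=2$ and $\zeta(2)=-2$.
Take $J>j_0+3\ell+1$.
On one half-neck at each hub, let $z=a\,\zeta((j-j_0)/\ell)$ at depth $j$.
Let $z=0$ elsewhere.

First differences of $z$ are $O(a/\ell)$ and second differences are $O(a/\ell^2)$.
Consecutive weights have ratio $1+O(1/\ell)$, so $|Lz|\lesssim a/\ell^2$.
Both $z$ and $Lz$ vanish at depths below $j_0$.
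By \eqref{eq:tail},
\[
\|z\|^2\lesssim q\ell s^2,\qquad \cE(z)\lesssim q\ell s^2\ell^{-2},\qquad \|Lz\|^2\lesssim q\ell s^2\ell^{-4}.
\]
Let $f$ be $g+z$ minus its mean, and let $\bx=D^{1/2}f/\|f\|$.
For small $s_0$ we have $\|f\|^2\asymp q\ell$.
For large $J$ it follows that $\mu\lesssim s^2\ell^{-2}$ and $\epsilon\le\|Lf\|/\|f\|\lesssim s\ell^{-2}$.
Since $\lambda_{q+1}\asymp\ell^{-2}$, the first two assertions hold if $s_0$ is small.

Consider a sweep cut $S=\{g+z>c\}$.
If $c\notin[1/q,1]$, one side contains no hub, and \eqref{eq:iso} gives $\phi(S)\gtrsim1/\ell$.
Otherwise at least $qa/2$ hubs satisfy $|i/q-c|\le a$.
On the chosen half-neck at such a hub, $g+z$ takes the values $i/q\pm2a$ at depths at most $j_0+2\ell$.
These values lie on opposite sides of $c$, so an edge of weight at least $e^{-2}w_{j_0}$ is cut.
The total volume is $\asymp q\ell$, and hence
\[
\phi(S)\gtrsim\frac{qa\,w_{j_0}}{q\ell}\asymp\frac{s^2}{a\ell}=\frac{\min\{s,qs^2\}}\ell .\qedhere
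\]
\end{proof}

Let $\psi$ be at most a small constant times $\sqrt{\lambda_{q+1}}$.
Apply the theorem with $s$ equal to a large constant times $\max\{\psi\ell,\sqrt{\psi\ell/q}\}$.
The resulting vector meets the tolerance of Corollary~\ref{cor:tol} up to a constant factor, yet all its sweep cuts have conductance above $\psi$.
So that tolerance is optimal up to a constant.

\section{Conclusions}

The worst-case quality of a sweep cut of a blend is determined by $q$, the Rayleigh quotient, and the two eigenvalues on either side of the gap.
So is the residual needed to reach a target conductance.
The number of vertices and the degrees play no role, and the number of clusters costs only a logarithm in the bound $\psi_q$.
The pinched ring shows that this logarithm comes from the sweep procedure, since its optimal cut does not incur it.

We have not optimized the constants, and our extremal graphs are weighted.
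The gain over Theorem~\ref{thm:known} comes from a gap between two consecutive eigenvalues.
It would be useful to know how the bound degrades when a few eigenvalues lie inside the gap.

\end{document}
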